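\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\pdet}{pdet}
\DeclareMathOperator{\im}{im}
\newcommand{\A}{\mathbf{A}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Ph}{\mathbf{\Phi}}
\newcommand{\Sg}{\mathbf{\Sigma}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\Pe}{\bar{P}_{err}}

\begin{document}

\title{Compressive Classification via a Single Polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the low-noise expansions, due to Reboredo, Renna, Calderbank and Rodrigues, of the Bhattacharyya bound for compressive classification of Gaussian mixtures. The proof rests on one lemma: for a positive semidefinite matrix $\A$, the polynomial $\det(\I+s\A)$ has degree $\rank\A$ and leading coefficient $\pdet\A$. For zero-mean classes, the fourth power of the bound is a quotient of such polynomials. The degrees give the diversity order and the leading coefficients give the measurement gain. The same lemma handles random measurements, and it also handles nonzero means, which enter as a rank-one addition to the covariance. No matrix is diagonalized.
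\end{abstract}

\section{Introduction}

A few noisy projections can identify the class of a signal even when they cannot reconstruct it. If the classes are Gaussian with low-rank covariances, the reliability of the decision at low noise depends on how the projected class subspaces overlap. Reboredo \emph{et al.}~\cite{RRCR13} made this quantitative. Their main theorem expresses the slope and the offset of the Bhattacharyya bound through three ranks and three pseudo-determinants. Two companion theorems treat random measurements and nonzero means.

The proofs were deferred to the appendices of~\cite{RRCR14}, which is the work closest to ours. As we recall that argument (we have not rechecked the appendices), it diagonalizes three projected covariances and collects powers of the noise variance. For nonzero means it then expands a quadratic form in an eigenbasis and treats the zero and nonzero eigenvalues separately. Diagonalization is also used in a recent treatment of the equal-covariance case~\cite{Bell26}. Other work has addressed the number of measurements~\cite{RRCR16}, principal angles~\cite{HQC15} and side information~\cite{Renna14}.

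In this paper we read all three theorems off the leading term of $\det(\I+s\A)$. The ambient dimension cancels before any limit is taken, and neither the spectral theorem nor an expansion of a matrix inverse is needed. The zero-mean calculation is short by either route and rests on the same underlying fact, so the saving there is modest. The main simplification is that the means and the random ranks no longer need methods of their own.

The ingredients are classical. Lemma~\ref{lem} is the standard description of the pseudo-determinant as a coefficient of the characteristic polynomial~\cite{Knill14}, and it underlies the rank and determinant criteria for space-time codes~\cite{TSC98}. Writing a quadratic form as a quotient of determinants is the device that links Hotelling's $T^2$ to the likelihood ratio~\cite[Ch.~5]{Anderson}. We recall from~\cite{Renna14} the use of the rank of a mean-augmented covariance to state the condition for exponential decay. Our contribution is only the way these ideas are combined.

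Notation is as follows. Matrices and vectors are in boldface, and $\im$ and $\ker$ denote image and kernel. Positive semidefinite (PSD) matrices are real and symmetric. The pseudo-determinant $\pdet$ is the product of the nonzero eigenvalues, with $\pdet\mathbf{0}=1$. All asymptotics are for $\sigma^2\to0$ with the other parameters fixed.

\section{The Classification Problem}

We observe
\begin{equation}
\mathbf{y}=\Ph\mathbf{x}+\mathbf{n},\qquad \Ph\in\mathbb{R}^{M\times N},
\end{equation}
where $\mathbf{n}\sim\mathcal{N}(\mathbf{0},\sigma^2\I)$ is independent of the source. Class $i\in\{1,\dots,L\}$ has prior probability $P_i>0$, and in that class $\mathbf{x}\sim\mathcal{N}(\bmu_i,\Sg_i)$. The covariances may be singular. The matrix $\Ph$ is arbitrary unless we say that it is random.

For two classes, put $\bd=\Ph(\bmu_1-\bmu_2)$ and
\[
\A_i=\Ph\Sg_i\Ph^T,\quad \A_{12}=\A_1+\A_2,\quad \A_*=\A_{12}+\bd\bd^T.
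\]
The object of study is the Bhattacharyya upper bound on the error probability of the maximum-a-posteriori classifier~\cite{Duda}. It equals $\Pe=\bar P_0\,e^{-Q}$, where
\begin{align}
\bar P_0&=\sqrt{P_1P_2}\,
\frac{\left[\det(\A_1+\sigma^2\I)\det(\A_2+\sigma^2\I)\right]^{1/4}}
{\det\left(\frac12\A_{12}+\sigma^2\I\right)^{1/2}},\label{P0}\\
Q&=\tfrac18\,\bd^T\left(\tfrac12\A_{12}+\sigma^2\I\right)^{-1}\bd.\label{Q}
\end{align}
Factors of two are missing from the bound and from the measurement gain as printed in~\cite{RRCR13}. We use the corrected forms of~\cite[eqs.~(15), (17)]{RRCR14}, and treat the printed forms in Section~\ref{sec:ex}.

The results involve the following quantities:
\begin{itemize}
\item $r_\alpha=\rank\A_\alpha$ and $v_\alpha=\pdet\A_\alpha>0$, for each index $\alpha\in\{1,2,12,*\}$;
\item $r_{\Sg_i}=\rank\Sg_i$ and $r_{\Sg_{12}}=\rank(\Sg_1+\Sg_2)$.
\end{itemize}
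A PSD matrix $\A$ annihilates $\mathbf{z}$ exactly when $\mathbf{z}^T\A\mathbf{z}=0$. Hence $\ker(\A+\mathbf{B})=\ker\A\cap\ker\mathbf{B}$ for PSD matrices $\A$ and $\mathbf{B}$. Taking orthogonal complements gives
\begin{equation}\label{im}
\im(\A+\mathbf{B})=\im\A+\im\mathbf{B}.
\end{equation}

\begin{lemma}\label{lem}
If $\A$ is PSD of rank $r$, then the polynomial $\det(\I+s\A)$ has leading term $(\pdet\A)\,s^r$.
\end{lemma}

\begin{IEEEproof}
By symmetry, the space is the direct sum of $\im\A$ and $\ker\A$. So $\A$ restricts to an invertible map $\mathbf{B}$ of $\im\A$, and $\det\mathbf{B}=\pdet\A$. Since $\I+s\A$ is the identity on $\ker\A$, its determinant is $\det(\I_r+s\mathbf{B})$, whose leading term is $s^r\det\mathbf{B}$.
\end{IEEEproof}

From now on, $D_\alpha(s)=\det(\I+s\A_\alpha)$ and $s=1/\sigma^2$.

\section{Two Classes}

\subsection{Classes with Zero Means}

We begin with the main theorem, which is stated in terms of the projected classes.

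\begin{theorem}\label{th1}
Let $\bmu_1=\bmu_2=\mathbf{0}$, and put
\[
d=\frac{2r_{12}-r_1-r_2}{4},\qquad
c=2^{r_{12}/2}\sqrt{P_1P_2}\,\frac{(v_1v_2)^{1/4}}{v_{12}^{1/2}}.
\]
Then $d\ge0$ and
\begin{equation}\label{main}
\Pe=\bar P_0=c\,\sigma^{2d}\left(1+\mathcal{O}(\sigma^2)\right).
\end{equation}
In particular:
\begin{itemize}
\item if $\frac{r_1+r_2}{2}=r_{12}$, the bound tends to the floor $c>0$;
\item if $\frac{r_1+r_2}{2}<r_{12}$, then $\Pe=(g_m/\sigma^2)^{-d}+o(\sigma^{2d})$, with diversity order $d$ and measurement gain $g_m=c^{-1/d}$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
Here $Q=0$, and $r_{12}\ge\max(r_1,r_2)$ by~\eqref{im}. Dividing all three matrices in~\eqref{P0} by $\sigma^2$ leaves the quotient unchanged. By Lemma~\ref{lem},
\[
\frac{\bar P_0^{\,4}}{(P_1P_2)^2}
=\frac{D_1(s)D_2(s)}{D_{12}(s/2)^2}
=\frac{v_1v_2\,s^{r_1+r_2}}{v_{12}^2\,(s/2)^{2r_{12}}}
\left(1+\mathcal{O}(\tfrac1s)\right).
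\]
Taking fourth roots gives~\eqref{main}.
\end{IEEEproof}

For random measurements, the exponent depends only on $M$ and on the ranks of the source.

\begin{theorem}\label{th2}
In Theorem~\ref{th1}, let $r_{\Sg_1}\le r_{\Sg_2}$, and let $\Ph$ have independent zero-mean Gaussian entries of positive variance. With probability one,
\[
4d=\begin{cases}
0, & M\le r_{\Sg_1},\\
M-r_{\Sg_1}, & r_{\Sg_1}<M\le r_{\Sg_2},\\
2M-r_{\Sg_1}-r_{\Sg_2}, & r_{\Sg_2}<M<r_{\Sg_{12}},\\
2r_{\Sg_{12}}-r_{\Sg_1}-r_{\Sg_2}, & r_{\Sg_{12}}\le M.
\end{cases}
\]
Thus there is a floor exactly when $M\le r_{\Sg_1}$ or $r_{\Sg_1}+r_{\Sg_2}=2r_{\Sg_{12}}$. Otherwise the second case of Theorem~\ref{th1} applies.
\end{theorem}

\begin{IEEEproof}
Let $\Sg$ be PSD and let $k=\min(M,\rank\Sg)$. The rank of $\Ph\Sg\Ph^T$ never exceeds $k$. It equals $k$ if $k$ rows of $\Ph$ are linearly independent vectors of $\im\Sg$, because $\Sg$ is positive definite on that space.

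The coefficient of $s^k$ in $\det(\I+s\Ph\Sg\Ph^T)$ is a polynomial in the entries of $\Ph$. By Lemma~\ref{lem}, it is nonzero exactly when the rank is $k$, so it is not the zero polynomial. The zero set of a nonzero polynomial is Lebesgue-null (induct on the number of variables, using Fubini's theorem). Therefore
\begin{equation}\label{rank}
\rank(\Ph\Sg\Ph^T)=\min(M,\rank\Sg)\quad\text{almost surely}.
\end{equation}
Apply this to $\Sg_1$, $\Sg_2$ and $\Sg_1+\Sg_2$, and substitute in the formula for $d$.
\end{IEEEproof}

The quotient in the proof of Theorem~\ref{th1} explains the main features of these results:
\begin{itemize}
\item A floor occurs when its numerator and denominator have equal degree. By~\eqref{im}, this means $\im\A_1=\im\A_2$.
\item Each further random measurement raises the degree of each of $D_1$, $D_2$ and $D_{12}$ by one, until that degree reaches the corresponding source rank. Beyond $M=r_{\Sg_{12}}$ only the coefficients change, so the gain can move but the diversity order cannot.
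\end{itemize}

\subsection{Classes with Arbitrary Means}

The means contribute one more polynomial, $D_*$. The condition $\bd\notin\im\A_{12}$ below is the condition $\im(\bd\bd^T)\not\subseteq\im\A_{12}$ of~\cite{RRCR13}.

\begin{theorem}\label{th3}
Let the means be arbitrary, and define $c$, $d$ and $g_m$ as in Theorem~\ref{th1}.
\begin{itemize}
\item If $\bd\notin\im\A_{12}$, the bound decays exponentially in $1/\sigma^2$:
\[
\Pe=\sigma^{2d}\exp\left(-\frac{v_*}{8v_{12}\sigma^2}+\mathcal{O}(1)\right).
\]
\item If $\bd\in\im\A_{12}$, put $q=\frac14(v_*/v_{12}-1)$. Then
\[
\Pe=e^{-q}c\,\sigma^{2d}\left(1+\mathcal{O}(\sigma^2)\right).
\]
For $d=0$ this is a floor. For $d>0$ it equals $(a\,g_m/\sigma^2)^{-d}+o(\sigma^{2d})$ with $a=e^{q/d}$, and $a>1$ whenever $\bd\ne\mathbf{0}$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
Evaluate the determinant of
\[
\begin{pmatrix}\I+\frac s2\A_{12}&\frac s2\bd\\[2pt]-\bd^T&1\end{pmatrix}
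\]
by block elimination in two ways. Pivoting on the lower right entry gives $D_*(s/2)$. Pivoting on the upper left block gives $D_{12}(s/2)(1+4Q)$. By Lemma~\ref{lem},
\begin{equation}\label{ratio}
1+4Q=\frac{D_*(s/2)}{D_{12}(s/2)}
=\frac{v_*}{v_{12}}\left(\frac s2\right)^{r_*-r_{12}}\!\left(1+\mathcal{O}(\tfrac1s)\right).
\end{equation}
By~\eqref{im}, $r_*-r_{12}$ is $1$ if $\bd\notin\im\A_{12}$ and $0$ otherwise. Accordingly, $Q=v_*s/(8v_{12})+\mathcal{O}(1)$ or $Q=q+\mathcal{O}(1/s)$. Since $\bar P_0$ does not depend on the means, multiplying its expansion~\eqref{main} by $e^{-Q}$ gives both formulas.

Finally, if $\bd\ne\mathbf{0}$, then~\eqref{Q} is positive and increases as $\sigma^2$ decreases. Its limit $q$ in the second case is therefore positive.
\end{IEEEproof}

For Gaussian $\Ph$ and $\bmu_1\ne\bmu_2$, which is the setting of~\cite{RRCR13}, we have $\bd\ne\mathbf{0}$ almost surely, so $a>1$ as stated there. We can also apply~\eqref{rank} to $\Sg_1+\Sg_2+(\bmu_1-\bmu_2)(\bmu_1-\bmu_2)^T$ to find $r_*$. Almost surely, the decay is exponential exactly when
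\[
M>r_{\Sg_{12}}\quad\text{and}\quad\bmu_1-\bmu_2\notin\im(\Sg_1+\Sg_2).
\]

\section{Multiple Classes}

For $L\ge3$, the expressions studied in~\cite{RRCR13,RRCR16} have the form $\sum_{i<j}w_{ij}\Pe^{(i,j)}$. Here $\Pe^{(i,j)}$ is the two-class formula for the pair $(i,j)$, and the weights $w_{ij}>0$ do not depend on $\sigma^2$. They are $P_i+P_j$ in~\cite{RRCR13} and $2$ in~\cite{RRCR16}.

Theorem~\ref{th3} applies to each term, since its proof does not use $P_1+P_2=1$. If every term decays exponentially, so does the sum. Otherwise, let $d$ be the least exponent $d_{ij}$ among the pairs in the second case of that theorem, and let $\mathcal{S}$ be the set of those pairs that attain it. All other terms are $o(\sigma^{2d})$, so the sum equals
\[
C\sigma^{2d}+o(\sigma^{2d}),\qquad
C=\sum_{(i,j)\in\mathcal{S}}w_{ij}\,c_{ij}\,e^{-q_{ij}}>0.
\]
There is a floor if $d=0$. If $d>0$, the diversity order is $d$ and the gain is $C^{-1/d}$. The zero-mean form of this expansion is~\cite[Lemma~1]{RRCR16}.

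\section{Numerical Examples}\label{sec:ex}

Three examples can be checked by hand.

\begin{itemize}
\item \emph{Diversity order.} The first experiment of~\cite{RRCR13} has $(r_{\Sg_1},r_{\Sg_2},r_{\Sg_{12}})=(2,3,4)$. Theorem~\ref{th2} gives a floor for $M\le2$, then $d=1/4$ for $M=3$, and $d=3/4$ for $M\ge4$.

\item \emph{The power of two.} Let $M=1$, $\A_1=1$, $\A_2=0$, $\bd=0$ and $P_1=P_2=\frac12$. Then
\[
\Pe=\frac{[\sigma^2(1+\sigma^2)]^{1/4}}{2(\frac12+\sigma^2)^{1/2}}
\sim\frac{\sigma^{1/2}}{\sqrt2},
\]
in agreement with Theorem~\ref{th1}. The gain printed in~\cite{RRCR13} lacks the factor $2^{r_{12}/2}$ in $c$ and would give $\sigma^{1/2}/2$.

\item \emph{Means.} Let $\Ph=\I_2$, $\Sg_1=\mathrm{diag}(1,0)$, $\Sg_2=\mathbf{0}$ and $\bd=(x,y)^T$. Then $d=1/4$, $D_{12}(s)=1+s$ and $D_*(s)=1+(1+x^2+y^2)s+y^2s^2$. Both~\eqref{Q} and~\eqref{ratio} give
\[
Q=\frac{x^2}{4(1+2\sigma^2)}+\frac{y^2}{8\sigma^2}.
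\]
The decay is exponential for $y\ne0$. For $y=0$ it is polynomial, with $a=e^{x^2}$, even though $M>r_{\Sg_{12}}$.
\end{itemize}

The bound as printed in~\cite{RRCR13} has $\frac12(\A_{12}+\sigma^2\I)$ in place of $\frac12\A_{12}+\sigma^2\I$. Our proofs cover that expression too. Replace $D_{12}(s/2)$ by $2^{-M}D_{12}(s)$ in the proof of Theorem~\ref{th1}, and $s/2$ by $s$ in the proof of Theorem~\ref{th3}. The factor $2^{r_{12}/2}$ becomes $2^{M/2}$ and the exponential rate doubles, while $d$, $q$ and $a$ are unchanged. The gain therefore needs a power of two under either reading.

\section{Conclusion}

The two-class Bhattacharyya bound is an explicit function of four polynomials of the form $\det(\I+s\A)$. Their degrees decide between a floor, polynomial decay and exponential decay, and their leading coefficients give the constants. This proves the three theorems of~\cite{RRCR13}, with the gain as corrected in~\cite{RRCR14}, from one elementary lemma. It also expresses the exponential rate and the factor $a$ through the volume ratio $v_*/v_{12}$.

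\end{document}
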